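\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of the Random Fixed-Size Subset Sum Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Strong Lottery Ticket Hypothesis (SLTH) says that pruning alone can turn a large random neural network into a good approximation of any sufficiently small one. Natale, Ferr\'e, Giambartolomei, Giroire and Mallmann-Trenn proved a version that controls the sparsity of the pruned network. Their main theorem concerns the Random Fixed-Size Subset Sum (RFSS) Problem: if $nH_2(k/n)\ge\log_2(k/\eps)$, then with constant probability some $k$ out of $n$ random numbers add up to within $\eps$ of a given target.

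We prove this theorem in half a page, under the same hypothesis and with an explicit constant. The proof shrinks the target interval until a subset that hits it is likely to be the only one. A union bound and Vandermonde's identity then suffice, with no variance and no case analysis. A separate short argument proves the sparse SLTH for dense networks, with a logarithm in place of the squared logarithm in the original bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Lottery Ticket Hypothesis \cite{FC} asserts that a large random neural network has sparse subnetworks that train as well as the whole. Later experiments \cite{Zhou,Ram} found subnetworks that perform well with no training at all, a phenomenon now called the Strong Lottery Ticket Hypothesis (SLTH). Its standard proof \cite{Pensia} simulates each weight of a target network by a subset sum of random numbers, using Lueker's theorem on the Random Subset Sum (RSS) Problem \cite{Lueker98}.

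In this construction the size of the subsets governs the size of the subnetwork. Natale et al.\ \cite{Natale} therefore introduced the Random Fixed-Size Subset Sum (RFSS) Problem, and obtained the following result.

\begin{theorem}[Informal statement of the RFSS theorem of \cite{Natale}]
Draw $n$ independent samples from a well-behaved density, and let $k\le n/2$. If $nH_2(k/n)\ge\log_2(k/\eps)$, where $H_2$ is the binary entropy, then any given $z\in[-\sqrt k,\sqrt k]$ is, with constant probability, within $\eps$ of a sum of exactly $k$ samples.
\end{theorem}

The hypothesis leaves no room for waste. When it holds with equality, Stirling's formula shows that the expected number of solutions is bounded by a constant. A proof must thus use a constant fraction of all $k$-subsets, although overlapping subsets have dependent sums.

In \cite{Natale} this dependence is handled by the second moment method. The overlap of two random subsets is split into three ranges by means of an auxiliary threshold. Each range has its own estimate: two of them integrate over the conditional law of the shared sum, and one also uses the hypergeometric variance and Chebyshev's inequality. This suggests a question.
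\begin{quote}
Can all overlaps be handled by one elementary count, with no loss in the hypothesis?
\end{quote}

\subsection{Our Contribution}

We show that they can (Theorem~\ref{thm:rfss}). We replace the target by a shorter interval and, for each $k$-subset, consider the event that it is the \emph{only} one whose sum lands there. These events are disjoint, so their probabilities add. To estimate each of them we take a union bound over the other subsets, in which a subset with $j$ new elements has weight proportional to $\sqrt{k/j}$. The inequality
\[
\sqrt{\frac kj}\,\binom kj\le\binom{k+1}{k-j}\qquad(1\le j\le k)
\]
absorbs this weight into a binomial coefficient, and Vandermonde's identity bounds the total by $\binom{n+1}{k}$. In other words, all the dependence costs no more than one additional sample. The proof needs no information about the typical overlap or its concentration.

We also give a direct proof of the main application in \cite{Natale}, the sparse SLTH for dense networks (Theorem~\ref{thm:slth}). The original derivation passes through the Berry--Esseen inequality, a local limit theorem, rejection sampling and probability amplification. We replace these by one elementary lemma. For dense networks this removes the extra logarithmic factor that the conclusions of \cite{Natale} ask to remove.

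\paragraph{Organization of the paper.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:rfss} states the RFSS theorem, and Section~\ref{sec:proof} contains its entire proof. Section~\ref{sec:slth} treats neural networks, with details in the appendices. Sections~\ref{sec:conc} and~\ref{sec:lim} discuss open questions and the scope of the results.

\section{Related Work}
\label{sec:related}

Malach et al.\ \cite{Malach} proved the SLTH for dense networks with polynomial overparameterization. Pensia et al.\ \cite{Pensia} and Orseau et al.\ \cite{Orseau} made it logarithmic, and \cite{Natale} quantified how it depends on the sparsity. For Theorem~\ref{thm:slth} we use the pruning scheme of \cite{Malach,Pensia} and count the surviving weights as in \cite{Natale}.

The second moment approach to random subset sums goes back to Lueker \cite{Lueker82}, and was taken to higher dimensions in \cite{Becchetti,Borst}. Becchetti et al.\ \cite{Becchetti} control dependence by keeping only a family of subsets with small pairwise intersections, which discards too many subsets for the present purpose. The only earlier proof of Theorem~\ref{thm:rfss} that we know is the one in \cite{Natale}. We share two ingredients with it: the entropy bound on $\binom nk$, and the use of the density bound on the samples that belong to one subset but not to the other.

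The other tools in our proof are classical. Bounding the probability of a solution from below by that of a unique solution is a Bonferroni-type argument, familiar from the textbook proof of the Valiant--Vazirani isolation lemma \cite{VV}. The binomial sum that we reach is the one behind Chapman's capture--recapture estimator \cite{Chapman}. Our contribution is to see that these two devices can replace the overlap analysis of \cite{Natale}.

A second approach to RSS, due to Lueker \cite{Lueker98}, follows the volume of the set of approximable targets as the samples are revealed. Da Cunha et al.\ \cite{daCunha} simplified it using the reverse Markov inequality and a comparison with a binomial variable, and Kumar and Natale \cite{Kumar} adapted their proof to quantized weights. These results allow subsets of any size and lose a constant factor in $n$. Lemma~\ref{lem:cover} follows the scheme of \cite{daCunha}, but reveals the samples in batches and takes at most one summand from each batch.

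\section{Fixed-Size Random Subset Sum}
\label{sec:rfss}

Write $[n]=\{1,\dots,n\}$. For samples $X_1,\dots,X_n$ and $S\subseteq[n]$, put $\Sigma_S=\sum_{i\in S}X_i$. The binary entropy is $H_2(x)=-x\log_2x-(1-x)\log_2(1-x)$. We work with the same class of distributions as \cite{Natale}.

\begin{definition}[sum-bounded \cite{Natale}]
\label{def:sb}
A probability density is \emph{sum-bounded}, with constants $c_l,c_u>0$, if for each $j\ge1$ the sum of $j$ independent samples from it has a density that is at most $c_u/\sqrt j$ on $\mathbb R$ and at least $c_l/\sqrt j$ on $[-\sqrt j,\sqrt j]$.
\end{definition}

Increasing $c_u$ preserves this property, so we assume $c_u\ge1$.

\begin{theorem}
\label{thm:rfss}
Let $0<\eps<1$, let $1\le k<n$ be integers, and let $X_1,\dots,X_n$ be i.i.d.\ with a sum-bounded density. Suppose that
\begin{equation}
\label{eq:hyp}
nH_2\Big(\frac kn\Big)\ge\log_2\frac k\eps .
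\end{equation}
Then each $z\in[-\sqrt k,\sqrt k]$ satisfies
\[
\Pr\big(\exists S\subseteq[n],\ |S|=k:\ |\Sigma_S-z|<\eps\big)\ \ge\ \frac{2c_l}{9c_u}\Big(1-\frac kn\Big).
\]
\end{theorem}

\begin{remark}
For $k\le n/2$ this is \cite[Theorem 2]{Natale} with $c_{\mathrm{thm}}=c_l/(9c_u)$. The hypothesis there has a factor $c_{\mathrm{hyp}}\ge1$ on the right of Eq.~\ref{eq:hyp}, so Eq.~\ref{eq:hyp} is its weakest case. The extension to $k\le\lambda n$ for fixed $\lambda<1$, noted in \cite{Natale}, is also included.
\end{remark}

Neural networks call for a statement of a different kind. All targets must be reached at once and with high probability, but subsets of size \emph{at most} $k$ are acceptable, and constant factors in Eq.~\ref{eq:hyp} do not matter. The next lemma provides this. It plays no part in the proof of Theorem~\ref{thm:rfss}.

\begin{lemma}
\label{lem:cover}
There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1/2$, let $k\ge1$ be an integer, and let $X_1,\dots,X_n$ be i.i.d.\ with
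\begin{equation}
\label{eq:tent}
\Pr(X_1\in E)\ge\frac14\int_E(1-|x|)\,dx\qquad\text{for every Borel set }E\subseteq[-1,1].
\end{equation}
If $n\ge C_0\,\eta^{-2/k}\ln(1/\eta)$, then
\[
\Pr\big(\forall z\in[-1,1]\ \ \exists S\subseteq[n],\ |S|\le k:\ |\Sigma_S-z|<\eta\big)\ge1-\eta .
\]
\end{lemma}

\begin{proof}[Proof Idea]
Let $q=\lceil\eta^{-1/k}\rceil$. With constant probability, allowing one more summand from a batch of $64q$ samples multiplies the length of a small set of approximable targets by $q$. After fewer than $k$ successful batches the set is so large that one last summand reaches any target. The full proof is in Appendix~\ref{apx:cover}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rfss}}
\label{sec:proof}

\begin{proof}
Put $N=\binom nk$ and $\alpha=1-k/n$. We use Eq.~\ref{eq:hyp} only through the standard estimate
\begin{equation}
\label{eq:N}
N\ge\frac{2^{nH_2(k/n)}}{e\sqrt k}\ge\frac{\sqrt k}{e\,\eps}.
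\end{equation}
To check its first inequality, let $a_m=m!\,(e/m)^m$. Then $a_1=e$, and $a_{m+1}/a_m=e(1+1/m)^{-m}$ lies between $1$ and $\sqrt{(m+1)/m}$. Hence $N2^{-nH_2(k/n)}=a_n/(a_{n-k}a_k)\ge1/a_k\ge1/(e\sqrt k)$.

Now set
\[
\delta=\frac{\alpha\sqrt k}{3c_uN}.
\]
By Eq.~\ref{eq:N} we have $\delta<\eps<1$. Choose a closed interval $J\subseteq[-\sqrt k,\sqrt k]$ of length $\delta$ that contains $z$, and say that a $k$-subset $S$ \emph{hits} if $\Sigma_S\in J$. Any subset that hits has $|\Sigma_S-z|<\eps$.

Fix a $k$-subset $S$ and condition on the values $(X_i)_{i\in S}$. For $1\le j\le k$, exactly $\binom kj\binom{n-k}j$ of the $k$-subsets $T$ have $|T\setminus S|=j$. For each of them $\Sigma_T$ is a constant plus a sum of $j$ fresh samples, so $T$ hits with probability at most
\[
\frac{c_u\delta}{\sqrt j}\le\frac{c_u\delta}{\sqrt k}\cdot\frac{k+1}{j+1}=\frac{\alpha}{3N}\cdot\frac{k+1}{j+1},
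\]
where we used that $(x+1)/\sqrt x$ increases for $x\ge1$. Since $\frac{k+1}{j+1}\binom kj=\binom{k+1}{k-j}$, the union bound and Vandermonde's identity give
\begin{equation}
\label{eq:key}
\Pr\big(\text{some }T\ne S\text{ hits}\ \big|\ (X_i)_{i\in S}\big)
\le\frac{\alpha}{3N}\sum_{j=0}^k\binom{k+1}{k-j}\binom{n-k}{j}
=\frac{\alpha}{3N}\binom{n+1}{k}\le\frac13 .
\end{equation}
The last step holds because $\binom{n+1}k=\frac{n+1}{n+1-k}N\le N/\alpha$.

The event that $S$ hits depends only on $(X_i)_{i\in S}$, and has probability at least $c_l\delta/\sqrt k$. By Eq.~\ref{eq:key}, $S$ is therefore the only $k$-subset that hits with probability at least $\frac23c_l\delta/\sqrt k$. These $N$ events, one for each $S$, are disjoint. Thus
\[
\Pr(\text{some $k$-subset hits})\ge N\cdot\frac23\cdot\frac{c_l\delta}{\sqrt k}=\frac{2c_l}{9c_u}\,\alpha .\qedhere
\]
\end{proof}

\section{Sparse Strong Lottery Ticket Hypothesis}
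\label{sec:slth}

Let $\sigma(x)=\max\{x,0\}$, applied coordinatewise to vectors. Norms are Euclidean for vectors and spectral for matrices. Fix widths $d_0,\dots,d_\ell$, and let $\mathcal F$ consist of the networks
\[
f(\mathbf x)=\mathbf W_\ell\,\sigma(\mathbf W_{\ell-1}\cdots\sigma(\mathbf W_1\mathbf x)),\qquad
\mathbf W_i\in\mathbb R^{d_i\times d_{i-1}},\quad\|\mathbf W_i\|\le1 .
\]
Put $\rho=\max_i\max\{d_i/d_{i-1},\,d_{i-1}/d_i\}$. To \emph{prune} a network is to set some of its weights to zero.

\begin{theorem}[Sparse SLTH for dense networks]
\label{thm:slth}
There is an absolute constant $C$ with the following property. Let $\eps,\gamma'\in(0,1)$, and let $n_1,\dots,n_\ell$ be integers with $\gamma'n_i\ge1$ and
\begin{equation}
\label{eq:width}
n_i\ge C\,\frac{\log_2(2\ell d_{i-1}d_i/\eps)}{H_2(\gamma')} .
\end{equation}
Let $g(\mathbf x)=\mathbf M_{2\ell}\,\sigma(\mathbf M_{2\ell-1}\cdots\sigma(\mathbf M_1\mathbf x))$, where the matrices $\mathbf M_{2i-1}\in\mathbb R^{2d_{i-1}n_i\times d_{i-1}}$ and $\mathbf M_{2i}\in\mathbb R^{d_i\times2d_{i-1}n_i}$ have independent Uniform$[-1,1]$ entries. Then, with probability at least $1-\eps$, for each $f\in\mathcal F$ some pruning $\hat g$ of $g$ keeps at most a fraction $\rho\gamma'$ of the weights and satisfies
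\[
\sup_{\|\mathbf x\|\le1}\|f(\mathbf x)-\hat g(\mathbf x)\|\le\eps .
\]
\end{theorem}

\begin{proof}[Proof Idea]
As in \cite{Pensia}, each target weight is simulated by two subset sums of products of random weights. These products satisfy Eq.~\ref{eq:tent}, and Eq.~\ref{eq:width} lets us apply Lemma~\ref{lem:cover} with $k=\lfloor\gamma'n_i\rfloor$. The full proof is in Appendix~\ref{apx:slth}.
\end{proof}

\paragraph{\normalfont\itshape Natale et al.\ \cite{Natale}.}
Their Theorem 3 has the same architecture and sparsity. In place of the numerator in Eq.~\ref{eq:width} it has the larger quantity $\log_2^2(2\ell d_{i-1}d_i\gamma'n_i/\eps)$. The condition $\gamma'n_i\ge1$ is implicit there, since $\gamma'n_i$ is the size of the subsets.

\paragraph{\normalfont\itshape Pensia et al.\ \cite{Pensia}.}
For constant $\gamma'$, Eq.~\ref{eq:width} asks for $n_i$ of order $\log(2\ell d_{i-1}d_i/\eps)$. This is their overparameterization, up to a constant factor.

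\section{Conclusions}
\label{sec:conc}

The RFSS theorem follows from a union bound once the target interval is short enough for solutions to be isolated, because Vandermonde's identity sums the contributions of all overlaps at once. For dense networks, sparsity can be controlled without an extra logarithmic factor. A natural next question is whether an equally short argument gives the best constant in the entropy condition when all targets must be reached with probability $1-\eps$.

\section{Limitations and Impact}
\label{sec:lim}

\paragraph{Limitations}
The proofs establish existence, and we make no claim about finding the subsets or subnetworks efficiently. The constants are not optimized. We do not revisit the equivariant networks or the lower bound treated in \cite{Natale}.

Lemma~\ref{lem:cover} takes over the role of \cite[Corollary 1]{Natale} for dense networks, but it does not imply that corollary, which concerns subsets of size exactly $k\le n/2$ for any mixture with a uniform component. In that generality the corollary needs a further hypothesis. Indeed, mix Uniform$[-1,1]$ and Uniform$[2,3]$ with weights $1/10$ and $9/10$, and take $k=n/2$. With probability tending to one, at most $n/5$ samples lie in $[-1,1]$. Every sum of $k$ samples is then at least $2n/5$, so the target $0$ is missed. This does not affect Theorem~\ref{thm:rfss} or Theorem~\ref{thm:slth}.

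\paragraph{Impact}
The work is theoretical. Its intended use is to make these results easier to check, teach and extend.

\appendix

\section{Proof of Lemma~\ref{lem:cover}}
\label{apx:cover}

\begin{proof}
For $A\subseteq\mathbb R$, write $|A|$ for its length (Lebesgue measure). Let $q=\lceil\eta^{-1/k}\rceil\ge2$, and let $t\ge0$ be the integer with $q^t<1/\eta\le q^{t+1}$. Since $q^k\ge1/\eta$, we have $t+1\le k$. Let $r=\lceil640\ln(1/\eta)\rceil$, so that $e^{-r/128}\le\eta^5$.

We use $r$ disjoint batches of $64q$ samples, followed by $8q^2r$ further samples. The total is at most $40q^2r\le C_0\,\eta^{-2/k}\ln(1/\eta)$, with $C_0=160\cdot642$.

\medskip\noindent\textbf{Step 1: One batch.}
Fix a finite union of intervals $A\subseteq[0,\frac12]$ of length $a$, where $0<a\le1/(8q)$. For a batch $B$, put
\[
A'=[0,\tfrac12]\cap\bigcup_{i\in B}(A+X_i).
\]
If $y\in[0,\frac12]$, then $y-A\subseteq[-\frac12,\frac12]$, and Eq.~\ref{eq:tent} gives $\Pr(y\in A+X_i)\ge a/8$. Hence $\Pr(y\in A')\ge1-e^{-8qa}\ge4qa$, because $8qa\le1$. Integrating over $y$ gives $\mathbb E|A'|\ge2qa$. On the other hand $|A'|\le64qa$ always, so $\mathbb E|A'|\le qa+64qa\Pr(|A'|\ge qa)$. It follows that
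\[
\Pr(|A'|\ge qa)\ge\frac1{64}.
\]

\medskip\noindent\textbf{Step 2: Iteration.}
Start from $A=[0,\eta/8]$ and read the batches in order. Call a batch \emph{successful} if $|A'|\ge q|A|$. In that case replace $A$ by the leftmost part of $A'$ of length exactly $q|A|$; otherwise leave $A$ unchanged. Stop after $t$ successes.

Before we stop, $|A|\le q^{t-1}\eta/8\le1/(8q)$. By Step 1, each batch then succeeds with conditional probability at least $1/64$. If $Z$ is Binomial$(r,1/64)$, the probability that we run out of batches is thus at most
\[
\Pr(Z<t)\le2^t\,\mathbb E\,2^{-Z}=2^t\Big(1-\frac1{128}\Big)^r\le\eta^4,
\]
where we used $2^t\le q^t<1/\eta$. Otherwise we end with a set $A\subseteq[0,\frac12]$ of length $a=q^t\eta/8\ge1/(8q)$. By induction, each point of $A$ is within $\eta/8$ of a sum of $t$ samples, one from each successful batch.

\medskip\noindent\textbf{Step 3: The last summand.}
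Condition on such a set $A$. Fix a grid of at most $2/\eta$ points of $[0,1]$ such that each point of $[0,1]$ is within $\eta/2$ of the grid. For a grid point $z$, the set $z-A\subseteq[-1,1]$ has length $a$. Among sets of this length, the right side of Eq.~\ref{eq:tent} is smallest for $\{x:1-a/2\le|x|\le1\}$, where it equals $a^2/16\ge1/(1024q^2)$. So the $8q^2r$ further samples all miss $z-A$ with probability at most $e^{-r/128}\le\eta^5$. If one of them lies in $z-A$, then $z$ is within $\eta/8$ of a sum of $t+1\le k$ distinct samples.

By a union bound, except with probability $\eta^4+(2/\eta)\eta^5=3\eta^4$, each point of $[0,1]$ is within $5\eta/8$ of such a sum. The variables $-X_i$ also satisfy Eq.~\ref{eq:tent}, so the same holds for $[-1,0]$. The total failure probability is at most $6\eta^4\le\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:slth}}
\label{apx:slth}

\begin{proof}
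Take $C=C_0+4$. In the first two steps we fix $i\in[\ell]$ and put
\[
\eta=\frac{\eps}{2\ell d_{i-1}d_i}\le\frac12,\qquad L=\ln\frac1\eta,\qquad\kappa=\gamma'n_i\ge1,\qquad k=\lfloor\kappa\rfloor\ge\frac\kappa2 .
\]

\medskip\noindent\textbf{Step 1: There are enough samples.}
Since $H_2(x)\le x\log_2(e/x)$, Eq.~\ref{eq:width} gives $\kappa\ln(en_i/\kappa)\ge CL$. Using $e^x\ge ex$, we obtain
\[
n_i\ge\frac\kappa e\,e^{C_0L/\kappa}\,e^{4L/\kappa}\ge C_0L\,e^{4L/\kappa}\ge C_0L\,\eta^{-2/k},
\]
as Lemma~\ref{lem:cover} requires.

\medskip\noindent\textbf{Step 2: One layer.}
Consider the map $\mathbf x\mapsto\mathbf M_{2i}\,\sigma(\mathbf M_{2i-1}\mathbf x)$. Divide its hidden neurons into blocks of size $n_i$, one for each input $b\in[d_{i-1}]$ and sign $s\in\{-1,1\}$. For a neuron $h$ in block $(b,s)$, let $u_h$ be its weight from input $b$, and let $v_{ph}$ be its weight to output $p\in[d_i]$.

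For a fixed triple $(p,b,s)$, the variables $X_h=v_{ph}\,\sigma(su_h)$, with $h$ in block $(b,s)$, are i.i.d. Apart from an atom at $0$, they have density
\[
\int_{|x|}^1\frac12\cdot\frac1{2u}\,du=\frac14\ln\frac1{|x|}\ge\frac14(1-|x|)\qquad(0<|x|\le1),
\]
so Eq.~\ref{eq:tent} holds. Hence the event in Lemma~\ref{lem:cover} occurs for all $2d_{i-1}d_i$ triples, except with probability at most $\eps/\ell$. This event does not depend on $f$, and we assume that it occurs.

Let $f\in\mathcal F$. The entries $w_{pb}$ of $\mathbf W_i$ lie in $[-1,1]$. For each triple, choose at most $k$ neurons of block $(b,s)$ whose values $X_h$ sum to within $\eta$ of $sw_{pb}$. After dropping zero terms, all chosen neurons have $su_h>0$. Keep the weights $u_h$ and $v_{ph}$ for each such choice, and prune all other weights. Call the resulting map $G_i$.

A neuron chosen for $(p,b,s)$ contributes $v_{ph}\,\sigma(u_hx_b)=X_h\,\sigma(sx_b)$ to output $p$. Since $\sum_ss\,\sigma(sx_b)=x_b$ and $\sum_s\sigma(sx_b)=|x_b|$, output $p$ differs from $(\mathbf W_i\mathbf x)_p$ by at most $\eta\sum_b|x_b|$. Therefore, for all $\mathbf x$,
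\begin{equation}
\label{eq:layer}
\|G_i(\mathbf x)-\mathbf W_i\mathbf x\|\le\eta\sqrt{d_{i-1}d_i}\,\|\mathbf x\|\le\frac{\eps}{2\ell}\|\mathbf x\| .
\end{equation}
We have kept at most $4d_{i-1}d_ik$ of the $2d_{i-1}n_i(d_{i-1}+d_i)$ weights. This is a fraction of at most $2d_i\gamma'/(d_{i-1}+d_i)\le\rho\gamma'$.

\medskip\noindent\textbf{Step 3: All layers.}
With probability at least $1-\eps$, Step 2 applies to every $i\in[\ell]$. Let $\hat g=G_\ell\circ\sigma\circ\cdots\circ\sigma\circ G_1$. This pruning of $g$ keeps at most a fraction $\rho\gamma'$ of the weights.

Fix $\|\mathbf x\|\le1$, and let $\Delta_i$ be the distance between the vectors computed by $f$ and $\hat g$ after $i$ of their $\ell$ stages, so that $\Delta_0=0$. The vectors computed by $f$ have norm at most $1$, and both $\sigma$ and $\mathbf W_i$ are $1$-Lipschitz. Thus Eq.~\ref{eq:layer} gives $\Delta_i\le\Delta_{i-1}+\frac\eps{2\ell}(1+\Delta_{i-1})$, and
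\[
\|f(\mathbf x)-\hat g(\mathbf x)\|=\Delta_\ell\le\Big(1+\frac\eps{2\ell}\Big)^\ell-1\le e^{\eps/2}-1\le\eps .\qedhere
\]
\end{proof}

\end{document}
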